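\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\SS{\mathbb{S}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cP{{\mathcal{P}}}
\def\cA{{\mathcal{A}}}
\def\vt{\vartheta}
\def\dv{\operatorname{div}}
\def\supp{\operatorname{supp}}
\def\inlawto{\stackrel{d}{\Rightarrow}}
\newcommand{\br}[1]{\langle #1\rangle}

\numberwithin{equation}{section}

\title[Logarithmic gases on spheres]{Scaling limit for logarithmic gases on spheres: Gaussian fluctuations and rigidity in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The eigenvalue density of the Circular Unitary Ensemble is a product of squared distances on $\SS^1$, and the same product on $\SS^2$ defines the spherical ensemble. We study the product of $\beta$-th powers of distances on $\SS^d$ for all $d\ge2$ and $\beta>0$. We prove that centered smooth linear statistics have Gaussian limits without normalization, at every scale much larger than the interparticle distance. The microscopic point processes are tight, and every subsequential limit is a motion invariant Gibbs process in which the exterior of a ball determines the number of points inside and nothing more. At zero temperature, the same estimates show that $N$-point minimizers of the logarithmic energy on $\SS^d$ are well separated and have cap discrepancy $O(N^{-1/d})$.
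\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The eigenvalues $z_1,\dots,z_N\in\SS^1$ of a Haar distributed unitary matrix (CUE) have joint density proportional to
\[
 \prod_{1\le j<k\le N}|z_j-z_k|^2 .
\]
This repulsion has two well-known effects. For smooth $f$, the centered sum $\sum_j f(z_j)$ has a Gaussian limit with no normalizing factor \cite{J88}. At the scale of the spacing one sees the sine process, which is \textit{number rigid}: the points outside a bounded set determine how many lie inside \cite{G15}.

Katori and Shirai \cite{KS20} compared two ways of carrying CUE to $\SS^2$. One keeps the eigenfunctions of the Laplacian. They extended it to every $\SS^d$ and found a scaling limit with a Bessel kernel. The other keeps the product of distances. It gives the spherical ensemble \cite{K09}, which is determinantal and has the Ginibre process as its limit, and they treated it only on $\SS^2$. This article takes the second route in all dimensions and for all exponents. We consider $N$ points on $\SS^d\subset\R^{d+1}$ with density proportional to
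\begin{equation}
 \prod_{1\le i<j\le N}|x_i-x_j|^{\beta},\qquad d\ge2,\quad 0<\beta<\infty,
\label{eq:gas}
\end{equation}
with respect to the uniform probability measure $\mu$.

We show that both effects persist. For smooth $f$ (see Theorem~\ref{thm:clt}),
\[
 \sum_{i=1}^N f(x_i)-N\int f\,d\mu\ \inlawto\ \mathcal N\big(0,\|f\|_*^2/\beta\big),
\]
where $\inlawto$ is convergence in law and $\|\cdot\|_*$ is the conformally invariant $H^{d/2}$ seminorm. The same holds for smooth test functions at any scale $r_N\gg N^{-1/d}$. At the scale $N^{-1/d}$ (see Theorem~\ref{thm:main}), along subsequences,
\[
 \text{the gas \eqref{eq:gas} on $\SS^d$}\ \inlawto\ \text{a number rigid Gibbs process on $\R^d$}.
\]
Every such limit is motion invariant and satisfies the same central limit theorem at large scales. We do not prove that the limit is unique. The case $\beta=\infty$ gives separation and discrepancy bounds for minimizers of the logarithmic energy (see Theorem~\ref{thm:fekete}).

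For $d=2$, the central limit theorem is due to Rider and Vir\'ag \cite{RV07} when $\beta=2$; see \cite{CGX26} for recent refinements. For all $\beta$ it was proved in the plane by Lebl\'e and Serfaty \cite{LS18} and by Bauerschmidt, Bourgade, Nikula and Yau \cite{BBNY19}. Number rigidity and its Gibbsian description were obtained in \cite{GP17} for the Ginibre process, in \cite{CN18,DHLM21} for $\mathrm{Sine}_\beta$, and in \cite{L24} for the planar gas. Local laws are available for Coulomb gases \cite{AS21} and for Riesz interactions $|x|^{-s}$ with $d-2<s<d$ \cite{PS25}. For $d\ge3$ the logarithm has longer range than the Coulomb potential and lies outside these theories (cf. \cite{Lew22}). To our knowledge, neither a central limit theorem nor number rigidity was known for it. Rigidity in dimension $d\ge3$ was known in other models, such as perturbed lattices \cite{PS14}; see also the discussion in \cite{GL17}.

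We use transport maps and the loop equation as in \cite{J88,LS18}, and a descent through scales as in \cite{AS21}. The screening constructions and free energy expansions of \cite{AS21,LS18} are replaced by two random moves of the particles. Resampling them in a ball bounds the local energy. Rotating them inside an ellipsoid, while resampling a thin boundary layer, removes the error term in the loop equation.

Section~2 introduces the gas and the two inequalities that express its Gibbs property. Section~3 estimates quadratic forms of the fluctuation. We prove the local law in Section~4 and the absence of shear stress in Section~5. The limit theorems are derived in Section~6.

\section{Logarithmic gases on $\SS^d$}\label{sec:gas}

\subsection{Definitions}

Fix $d\ge2$. Distances are Euclidean, and $B(x,r)$ is the closed ball in $\SS^d$. Let $g(x,y)=-\log|x-y|+\mathrm{const}$, normalized by $\int g(x,y)\mu(dy)=0$. For $X=(x_1,\dots,x_N)$ put
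\[
 H(X)=\sum_{i<j}g(x_i,x_j),\qquad \nu=\sum_{i=1}^N\delta_{x_i}-N\mu,\qquad
 Q[K]=\iint_{x\ne y}K\,d\nu\,d\nu .
\]
Then $H=\frac12Q[g]$. For $\beta<\infty$, the law $\P$ of $X$ is proportional to $e^{-\beta H}\mu^{\otimes N}$. We also allow $\beta=\infty$, with $\beta^{-1}=0$. In that case $\P$ is any probability measure on the minimizers of $H$, for instance a point mass.

We write $\|\cdot\|_p$ for the norm of $L^p(\P)$, $1\le p<\infty$. Constants in $\lesssim$ depend only on $d$, $\beta$ and $p$, unless a test function or a set has been fixed. We fix
\[
 \gamma=\frac1{4d},\qquad m=60d^2,
\]
and a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

\subsection{The logarithmic kernel and spherical harmonics}

Let $G$ be the operator on $L^2(\mu)$ with kernel $g$. On spherical harmonics of degree $k\ge1$ it is the inverse of
\[
 \cP=\frac{2}{(d-1)!}\,k(k+1)\cdots(k+d-1)
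\]
(cf. \cite{B93}). We let $\cP1=0$ and $\|f\|_*^2=\int f\,\cP f\,d\mu$. Let $\Pi(u)=(4u,4-|u|^2)/(4+|u|^2)$ be the inverse stereographic projection. The conformal covariance of $\cP$ \cite{B93} gives, for $\varphi\in C_c^\infty(\R^d)$,
\begin{equation}
 \|\varphi\circ\Pi^{-1}\|_*^2=\|\varphi\|_*^2:=
 \frac{1}{2^{d-1}\pi^{d/2}\Gamma(d/2)}\int_{\R^d}|\mathbf k|^d|\hat\varphi(\mathbf k)|^2\frac{d\mathbf k}{(2\pi)^d}.
\label{eq:norm}
\end{equation}
The right-hand side is invariant under dilations of $\varphi$.

Given $o\in\SS^d$ and $0<r\le4$, write $\br x=r+|x-o|$. A real function $f$ is a \textit{bump at $(o,r)$} if it is smooth, $\supp f\subset B(o,r)$, and $|\nabla^kf|\le r^{-k}$ for $0\le k\le m+2d$.

\begin{lmm}\label{lem:field}
If $f$ is a bump at $(o,r)$, then $v=\nabla\Delta^{-1}\cP f$ satisfies $\dv v=\cP f$ and
\begin{equation}
 |\nabla^kv(x)|\lesssim r^d\br x^{1-2d-k},\qquad 0\le k\le m+1.
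\label{eq:field}
\end{equation}
In particular, $\|f\|_*\lesssim1$ and $\int|\nabla v|\,d\mu\lesssim1$.
\end{lmm}
\begin{proof}
The operator $\cP$ is a polynomial of degree $d$ in $(-\Delta+(d-1)^2/4)^{1/2}$. Hence $f\mapsto v$ is a pseudodifferential operator of order $d-1$ (cf. \cite{T81}). The $k$-th derivatives of its kernel are $O(|x-y|^{1-2d-k})$, which gives \eqref{eq:field} outside $B(o,2r)$. Inside, the Sobolev inequality at scale $r$ gives
\[
 |\nabla^kv|\lesssim\sum_{j\le k+d}r^{j-k-d/2}\|f\|_{H^{j+d-1}}\lesssim r^{1-d-k}.\qedhere
\]
\end{proof}

\subsection{Two ways of moving the points}

An \textit{error variable} is a random variable $\Lambda\ge0$ such that $\P(\Lambda>\lambda)\le2e^{-\beta\lambda/2}$ for all $\lambda>0$. It is zero when $\beta=\infty$. For a Markov kernel $\kappa$ on $\SS^d$, put
\[
 g^\kappa(x,y)=\iint g(x',y')\,\kappa(x,dx')\kappa(y,dy').
\]

\begin{lmm}\label{lem:gibbs}
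In each of the following cases there is an error variable $\Lambda$ with the stated property.

{\rm(i)} If $\Phi$ is a diffeomorphism of $\SS^d$ with Jacobian $J$, then
\[
 H(\Phi X)-H(X)\ge\beta^{-1}\sum_i\log J(x_i)-\Lambda .
\]

{\rm(ii)} If $\kappa$ preserves $\mu$, then $Q[g^\kappa-g]\ge-\Lambda$.
\end{lmm}
\begin{proof}
In (ii), the function $g^\kappa$ has mean zero in each variable. So $\frac12Q[g^\kappa]$ is the mean of $H$ after the points have been moved independently according to $\kappa$. For $\beta=\infty$ both claims follow from minimality. For $\beta<\infty$, a change of variables in (i) and Jensen's inequality in (ii) give
\[
 \E\,e^{-\beta(H(\Phi X)-H(X))}\prod_iJ(x_i)=1,\qquad \E\,e^{-\frac\beta2Q[g^\kappa-g]}\le1 .
\]
Now apply Markov's inequality.
\end{proof}

The use of Jensen's inequality in (ii) is in the spirit of Thoma's isotropic averaging \cite{Th24}.

\section{Quadratic forms of the fluctuation}\label{sec:forms}

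Let $\ell$ be the power of $2$ in $[N^{-1/d},2N^{-1/d})$. A \textit{scale} is a power of $2$ in $[\ell,4]$. Sums over $r,s,R$ run over scales, and a scale larger than $4$ is replaced by $4$. Put $n(r)=Nr^d\asymp(r/\ell)^d$ and
\[
 D(x,r)=\sup\big\{|\nu(\varphi)|:\ \supp\varphi\subset B(x,r),\ |\nabla^k\varphi|\le r^{-k}\ (0\le k\le m)\big\}.
\]
If $s\le r$ and $B(y,s)\subset B(x,r)$, then
\begin{equation}
 D(y,s)\le(r/s)^mD(x,r),\qquad |\nu|(B(x,r/2))\lesssim n(r)+D(x,r).
\label{eq:D}
\end{equation}
For a fixed center $o$ and $\iota\in\{0,1\}$ we define
\begin{align*}
 e(R,s)&=s^{-d}\int_{B(o,R)}(1+D(z,s))^2\mu(dz),\qquad E(R)=\sum_{s\le R}e(R,s),\\
 W_\iota(r)&=\sum_{R\ge r}\Big(\frac rR\Big)^{2d}\sum_{s\le R}\Big(\frac sR\Big)^\iota e(R,s)+\sum_{R\ge r}\frac rR\,D(o,R)^2 .
\end{align*}
The quantity $E(R)$ plays the role of the energy in $B(o,R)$. We have $W_\iota(2r)\lesssim W_\iota(r)$ and, by \eqref{eq:D},
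\begin{equation}
 n(R)+|\nu|(B(o,R))\lesssim e(2R,2\ell).
\label{eq:count}
\end{equation}
Below, $\alpha$ and $\alpha'$ range over $0,\dots,m$, and $A^s$ is the $s$-neighborhood of $A$.

\begin{lmm}\label{lem:piece}
{\rm(i)} Let $K$ be supported in $B(z,s)\times B(z',t)$, with $|\nabla_x^\alpha\nabla_y^{\alpha'}K|\le s^{-\alpha}t^{-\alpha'}$. Then $|\iint K\,d\nu\,d\nu|\lesssim D(z,s)D(z',t)$.

{\rm(ii)} Let $K$ be supported in $\{x\in A,\ |x-y|\le s\}$, with $|\nabla_x^\alpha\nabla_y^{\alpha'}K|\le s^{-\alpha-\alpha'}$. Then
\[
 \Big|\iint K\,d\nu\,d\nu\Big|\lesssim s^{-d}\int_{A^s}D(z,2s)^2\mu(dz).
\]

{\rm(iii)} Let $K$ be supported in $\{x\in A,\ |x-y|\le\ell\}$, with $|K|\le1$. Then $|Q[K]|\lesssim\ell^{-d}\int_{A^\ell}(1+D(z,4\ell))^2\mu(dz)$.
\end{lmm}
\begin{proof}
For (i), apply the definition of $D$ in $x$ and then in $y$. For (ii), average (i) over the continuous partition of unity proportional to $s^{-d}\zeta(|x-z|/s)\mu(dz)$. For (iii), use the same partition with $s=\ell$, and \eqref{eq:D}.
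\end{proof}

A symmetric kernel $K$, smooth off the diagonal, is \textit{of type $\iota$ at $(o,r)$ with constant $a$} if, whenever $x\ne y$ and $\br x\le\br y$,
\[
 |\nabla_x^\alpha\nabla_y^{\alpha'}K|\le a\Big(\frac r{\br x}\Big)^{2d}\times
 \begin{cases}
 (|x-y|/\br x)^\iota\,|x-y|^{-\alpha-\alpha'},&|x-y|\le\br x,\\
 (\br x/\br y)\,\br x^{-\alpha}\br y^{-\alpha'},&|x-y|>\br x.
 \end{cases}
\]

\begin{lmm}\label{lem:type}
Such a kernel satisfies $|Q[K]|\lesssim aW_\iota(r)$. If it vanishes for $|x-y|\le t$, the terms with $s<t$ may be omitted from $W_\iota(r)$.
\end{lmm}
\begin{proof}
Let $\eta_r=\zeta(|\cdot-o|/r)$, and $\eta_R=\zeta(|\cdot-o|/R)-\zeta(2|\cdot-o|/R)$ for $R>r$. Write $K=\sum_{R,R'}\eta_R(x)\eta_{R'}(y)K$. By symmetry we may take $R\le R'$.

If $R'\ge64R$, Lemma~\ref{lem:piece}(i) bounds the contribution by
\[
 Ca(r/R)^{2d}(R/R')D(o,R)D(o,R').
\]
These terms sum to at most $Ca\sum_R(r/R)D(o,R)^2$.

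If $R'<64R$, split further by the dyadic partition of unity in $|x-y|$. A piece with $|x-y|\asymp s>\ell$ vanishes near the diagonal. By Lemma~\ref{lem:piece}(ii), it contributes at most $Ca(r/R)^{2d}(s/R)^\iota e(CR,2s)$. The piece with $|x-y|\le\ell$ is bounded in the same way by Lemma~\ref{lem:piece}(iii).
\end{proof}

For $\psi:\SS^d\to\R^{d+1}$ put
\[
 K_\psi=-\frac{(x-y)\cdot(\psi(x)-\psi(y))}{|x-y|^2},\qquad
 \widehat K_\psi=-\log\frac{|x+\psi(x)-y-\psi(y)|}{|x-y|}.
\]

\begin{lmm}\label{lem:comm}
Suppose that $|\nabla^k\psi|\le\delta(r/\br x)^{2d}\br x^{1-k}$ for $0\le k\le m$. Then $K_\psi$ is of type $0$ with constant $C\delta$. If $\delta$ is small enough, so is $\widehat K_\psi$, and $\widehat K_\psi-K_\psi$ is of type $0$ with constant $C\delta^2$.
\end{lmm}
\begin{proof}
The vector $h=(\psi(x)-\psi(y))/|x-y|$ satisfies the type $0$ bounds with constant $C\delta$. Near the diagonal this follows from the mean value theorem. When $|x-y|>\br x$ it follows from $|x-y|\asymp\br y$. With $\omega=(x-y)/|x-y|$, we have $K_\psi=-\omega\cdot h$ and $\widehat K_\psi=-\log|\omega+h|$. The chain rule completes the proof.
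\end{proof}

Lemmas~\ref{lem:type} and \ref{lem:comm} together are a localized commutator estimate. Estimates of this kind for all Riesz kernels are the subject of \cite{HRS25}.

\section{Local laws on $\SS^d$}\label{sec:local}

The first lemma bounds linear statistics by the energy. The second bounds the energy by a quantity of lower order.

\begin{lmm}\label{lem:transport}
Let $r$ be a scale and $f$ a bump at $(o,r)$. There is an error variable $\Lambda$ such that
\[
 |\nu(f)|\lesssim\Lambda+W_0(r)/n(r).
\]
Moreover, with $v$ as in Lemma~\ref{lem:field},
\begin{equation}
 \sum_iv(x_i)\cdot\nabla_iH=\tfrac12Q[K_v]-N\nu(f).
\label{eq:force}
\end{equation}
\end{lmm}
\begin{proof}
Let $|t|\le\tau/N$, where $\tau>0$ is a small constant, and let $\Phi_t$ be the flow of the time-dependent field $v/(1-t\cP f)$. By the continuity equation, $\Phi_t$ pushes $\mu$ forward to $(1-t\cP f)\mu$. Hence
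\[
 \int g(\Phi_tx,\Phi_ty)\mu(dy)=-t\big(f(\Phi_tx)-\mu(f)\big).
\]
Put $\psi_t(x)=\Phi_tx-x$. Writing $\sum_i\delta_{x_i}=\nu+N\mu$, we obtain
\begin{equation}
 H(\Phi_tX)-H(X)=\tfrac12Q[\widehat K_{\psi_t}]-Nt\,\nu(f\circ\Phi_t)+\tfrac12N^2t^2\|f\|_*^2 .
\label{eq:move}
\end{equation}
Differentiation at $t=0$ gives \eqref{eq:force}.

Let $n=n(r)$. Rescale the flow equation by $\br x$ near each point $x$. Then \eqref{eq:field} and Gronwall's inequality show that $\psi_t$ satisfies the hypothesis of Lemma~\ref{lem:comm} with $\delta=C\tau/n$. Thus $|Q[\widehat K_{\psi_t}]|\lesssim W_0(r)/n$.

The Jacobian satisfies $|\log J|\lesssim n^{-1}(r/\br x)^{2d}$. The function $f\circ\Phi_t-f$ is $O(1/n)$ and is supported in $B(o,2r)$. By \eqref{eq:count}, the quantities $\sum_i\log J(x_i)$, $\nu(f\circ\Phi_t-f)$ and $\|f\|_*^2$ are therefore all $O(W_0(r)/n)$. Apply Lemma~\ref{lem:gibbs}(i) to \eqref{eq:move} with $t=\pm\tau/N$.
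\end{proof}

For a finite signed measure $\sigma$ on $\R^{d+1}$, put
\begin{equation}
 [\sigma]_t^2=\iint e^{-|x-y|/t}d\sigma\,d\sigma=c\int_{\R^{d+1}}\frac{t^{d+1}|\hat\sigma(\mathbf k)|^2\,d\mathbf k}{(1+t^2|\mathbf k|^2)^{(d+2)/2}} .
\label{eq:exp}
\end{equation}
We also put $h_\ell(x,y)=\int_0^\ell e^{-|x-y|/t}\,dt/t$. This kernel is nonnegative, and it is at least $\log(\ell/|x-y|)-C$.

\begin{lmm}\label{lem:resample}
Let $r$ be a scale and $0<\theta\le1$. Let $\vt:\SS^d\to[0,\pi/2]$ be smooth and supported in $B(o,r)$, with $|\nabla^k\vt|\lesssim(\theta r)^{-k}$ for $k\le m$. Put
\[
 \chi=\sin\vt,\qquad w=1-\cos\vt,\qquad \mu_w=w\mu/\mu(w),
\]
and assume that $\mu(w)\gtrsim\theta r^d$. Then $\kappa(x,\cdot)=(1-w(x))\delta_x+w(x)\mu_w$ preserves $\mu$, and
\begin{multline*}
 Q[g^\kappa-g]+\sum_{i\ne j}\chi(x_i)\chi(x_j)h_\ell(x_i,x_j)+\int_\ell^r[\chi\nu]_t^2\frac{dt}t\\
 \le C\log(2n(r)/\theta)\,\#(X\cap\supp\vt)+C\theta^{-C}W_1(r).
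\end{multline*}
The last term may be omitted if $r=4$ and $\vt\equiv\pi/2$.
\end{lmm}
\begin{proof}
Adding a constant to $g$ does not change $g^\kappa-g$, so we work with $g_r=-\log(|x-y|/r)$. Let $P(x)=\int g_r(x,y)\mu_w(dy)$. On $B(o,4r)$ we have $|P|\lesssim\log(2/\theta)$. We also have $|\nabla^kP|\lesssim\theta^{-C}r^{-k}$ there for $k\le m$, because derivatives along rotation fields can be moved onto $w$. The addition formula for the cosine gives
\[
 g^\kappa-g=-\chi(x)\chi(y)g_r-\big(1-\cos(\vt(x)-\vt(y))\big)g_r+S,
\]
where
\[
 S=(1-w(x))w(y)P(x)+w(x)(1-w(y))P(y)+w(x)w(y)\mu_w(P).
\]

Let $S_0=S\,\zeta(|x-o|/4r)\zeta(|y-o|/4r)$. By Lemma~\ref{lem:piece}(i), after removal of the diagonal,
\[
 |Q[S_0]|\lesssim\theta^{-C}D(o,4r)^2+\log(2/\theta)\,\#(X\cap\supp\vt).
\]
The kernel $S-S_0-(1-\cos(\vt(x)-\vt(y)))g_r$ is of type $1$ with constant $C\theta^{-C}$. Indeed, it vanishes unless one variable lies in $B(o,r)$. Near the diagonal, the cosine factor vanishes to second order. For $|y-o|\ge4r$ the kernel equals
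\[
 w(x)\int\big(g_r(z,y)-g_r(x,y)\big)\mu_w(dz),
\]
which gains the factor $r/\br y$. Lemma~\ref{lem:type} therefore applies to it.

It remains to bound $Q[\chi(x)\chi(y)g_r]$ from below. With Euler's constant $c_0>0$,
\[
 g_r=h_\ell+\int_\ell^re^{-|x-y|/t}\frac{dt}t+\int_r^\infty\big(e^{-|x-y|/t}-1\big)\frac{dt}t+c_0 .
\]
Since $h_\ell\ge0$ and $N\int h_\ell(x,y)\mu(dy)\lesssim1$, the term $h_\ell$ contributes at least
\[
 \sum_{i\ne j}\chi(x_i)\chi(x_j)h_\ell(x_i,x_j)-C\#(X\cap\supp\vt).
\]
The other terms add up to a continuous kernel with diagonal value $\log(r/\ell)+c_0$. Writing $\sigma=\chi\nu$ and $M=\nu(\chi)$, they contribute at least
\[
 \int_\ell^r[\sigma]_t^2\frac{dt}t+\int_r^\infty\big([\sigma]_t^2-M^2\big)\frac{dt}t-C\log(2n(r))\,\#(X\cap\supp\vt).
\]
Let $\sigma_0$ be a smooth probability density on $\R^{d+1}$ of width $r$ centered at $o$, and let $\varphi_t=\sigma_0*e^{-|\cdot|/t}$. From $[\sigma-M\sigma_0]_t^2\ge0$ and $[\sigma_0]_t\le1$ we get, for $t\ge r$,
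\[
 [\sigma]_t^2-M^2\ge2M\sigma(\varphi_t-1)\ge-C(r/t)\theta^{-2m}D(o,r)^2 .
\]
This proves the inequality. If $\vt\equiv\pi/2$, then $M=0$, the cosine term vanishes and $S$ is constant, so $W_1$ is not needed.
\end{proof}

\begin{prp}\label{prp:local}
For every $o\in\SS^d$, every scale $r$ and every $p<\infty$,
\[
 \|D(o,r)\|_p\lesssim n(r)^\gamma .
\]
\end{prp}
\begin{proof}
Let $\cA(r)$ be the event that
\[
 D(o,R)\le n(R)^\gamma\quad\text{and}\quad E(R)\le n(R)^{1+\gamma/2}\qquad\text{for all scales }R\ge r .
\]
Write $n=n(r)$. At scale $r$ we shall use $O(n)$ error variables. Suppose that all of them are at most $n^{\gamma/2}$, that $n$ exceeds a large constant, and that $\cA(2r)$ holds (no such assumption is made when $r=4$). We show that $\cA(r)$ holds.

\textit{Step 1: the energy.} Apply Lemmas~\ref{lem:gibbs}(ii) and \ref{lem:resample} at scale $8r$, with $\theta=1$ and $\vt=\frac\pi2\zeta(|\cdot-o|/8r)$. Then $\chi=1$ on $B(o,4r)$.

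For $s\le r$, choose a maximal $s$-separated set $\{z_a\}$ in $B(o,r)$. Choose test functions $\varphi_a$ for $D_a=D(z_a,2s)$ with $\nu(\varphi_a)\ge D_a/2$, and extend them to $\R^{d+1}$ with a radial cutoff of width comparable to $s$. Their supports have bounded overlap. Testing $\chi\nu$ against $\sum_aD_a\varphi_a$ and using Cauchy--Schwarz in \eqref{eq:exp}, we get $\sum_aD_a^2\lesssim[\chi\nu]_t^2$ for $t\asymp s$. By \eqref{eq:D}, it follows that $e(r,s)\lesssim[\chi\nu]_t^2+(r/s)^d$. Therefore
\begin{equation}
 E(r)\lesssim\Lambda+\log(2n)\big(n+\#(X\cap B(o,8r))\big)+W_1(8r).
\label{eq:cacc}
\end{equation}

If $r\ge1/2$, the last term is absent and $N\lesssim n$. Otherwise $\cA(2r)$ and \eqref{eq:D} give $\#(X\cap B(o,8r))\lesssim n$. To estimate $W_1(8r)$, let $\epsilon=1/(2d+4m)$ and $R\ge8r$. The terms with $s\le Rn(R)^{-\epsilon}$ in $\sum_s(s/R)e(R,s)$ total at most $n(R)^{-\epsilon}E(R)$. For the other terms, \eqref{eq:D} gives
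\[
 e(R,s)\lesssim(R/s)^{d+2m}(1+D(o,2R))^2,
\]
so they total $O(n(R)^{1/2+2\gamma})$. Summing over $R$, and using $2\gamma d<1$ for the last sum in $W_1$, we obtain
\[
 W_1(8r)\lesssim n^{1+\gamma/2-\epsilon}+n^{3/4}.
\]
Thus \eqref{eq:cacc} gives $E(r)\le n^{1+\gamma/2}$ for large $n$.

\textit{Step 2: the linear statistics.} We have $W_0(2r)\lesssim n^{1+\gamma/2}$. This follows from $\cA(2r)$ if $r<4$, and from Step~1 and $D(o,4)^2\lesssim E(4)$ if $r=4$.

Let $\varphi$ be a test function for $D(o,r)$. Extend it to $\R^{d+1}$ as above and expand it in a Fourier series of period $8r$. On the sphere this gives
\[
 \varphi=\sum_{j\in\Z^{d+1}}c_j\varphi_j,\qquad \varphi_j=\zeta(|x-o|/2r)\,e^{2\pi\sqrt{-1}\,j\cdot x/8r},
\]
with $|c_j|\lesssim(1+|j|)^{-m}$. The real and imaginary parts of $\varphi_j$ are $O((1+|j|)^{m+2d})$ times bumps at $(o,2r)$, and they do not depend on $\varphi$.

Let $k=n^{\gamma/(12d+4)}$. For $|j|\le k$ we use Lemma~\ref{lem:transport}. For $|j|>k$ we use $|\nu(\varphi_j)|\lesssim n$, which follows from \eqref{eq:D} and $\cA(2r)$, and is trivial when $r=4$. By the choice of $m$,
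\[
 D(o,r)\lesssim k^{3d+1}n^{\gamma/2}+k^{d+1-m}n\lesssim n^{3\gamma/4}.
\]
So $\cA(r)$ holds for large $n$.

\textit{Step 3: moments.} A union bound now gives $\P(\cA(r)^c)\le C_qn(r)^{-q}$ for every $q$ and every scale $r$. Let $R_*$ be the smallest scale $R\ge r$ for which $\cA(R)$ holds, with $n(R_*)=N$ if there is none. If $R_*=r$, then $D(o,r)\le n^\gamma$. Otherwise $D(o,r)\le|\nu|(B(o,r))\lesssim n(R_*)$ by \eqref{eq:D}. The tail bound shows that this second case contributes $O(1)$ in $L^p$.
\end{proof}

\begin{cor}\label{cor:moments}
Uniformly in $o$, in the scales $s\le R$ and $r$, in Borel sets $A$, and in bumps $f$ at $(o,r)$,
\begin{gather}
 \|e(R,s)\|_p\lesssim n(R)(\ell/s)^{d-1/2},\qquad \|\#(X\cap A)\|_p\lesssim N\mu(A^\ell),\label{eq:e}\\
 \|W_0(r)\|_p\lesssim n(r),\qquad \|W_1(r)\|_p\lesssim n(r)^{1-1/d},\qquad \|\nu(f)\|_p\lesssim1,\label{eq:W}\\ \Big\|\sum_{i\ne j:\ x_i,x_j\in B(o,\ell)}h_\ell(x_i,x_j)\Big\|_p\lesssim1 .\label{eq:pairs}
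\end{gather}
\end{cor}
\begin{proof}
The first four bounds follow from Proposition~\ref{prp:local}, \eqref{eq:D} and Minkowski's inequality. Lemma~\ref{lem:transport} then gives the fifth. For \eqref{eq:pairs}, use Lemmas~\ref{lem:gibbs}(ii) and \ref{lem:resample} with $\vt=\frac\pi2\zeta(|\cdot-o|/2\ell)$.
\end{proof}

\section{Absence of shear stress}\label{sec:shear}

Corollary~\ref{cor:moments} shows that the term $Q[K_v]$ in \eqref{eq:force} is $O(N)$. We need it to be $o(N)$. The obstruction is a traceless stress produced by nearby pairs. We rule it out by showing that the gas could lower its energy by slipping along an ellipsoid.

Near $o=(0,\dots,0,1)$ we use the coordinates
\[
 u_j=x_j\quad(j<d),\qquad u_d=\arg(x_{d+1}+\sqrt{-1}\,x_d).
\]
In these coordinates the surface measure is $du$. Let
\[
 q=(4u_1^2+u_2^2+\dots+u_d^2)^{1/2},\qquad b=u_2\partial_{u_1}-4u_1\partial_{u_2}.
\]
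The flow $T_a$ of $b$ preserves both $\mu$ and $q$. The symmetric part $B$ of $\nabla b(o)$ is a nonzero traceless matrix on $T_o\SS^d$.

Let $\rho=\rho_N$ be scales with $\rho\to0$ and $n(\rho)\to\infty$. Put $\theta=n(\rho)^{-\eta}$, where $\eta=\eta(d)>0$ is so small that every factor $\theta^{-C}$ below is at most $n(\rho)^{1/(2d)}$. Take
\[
 \vt=\tfrac\pi2\,\zeta\big(|q-\rho|/(2\theta\rho)\big)
\]
in the chart, and $\vt=0$ elsewhere. Lemma~\ref{lem:resample} applies to $\vt$ at scale $4\rho$. Write $1-w=\chi_1+\chi_2$, where $\chi_1$ is the part inside $\{q<\rho\}$ and $\chi_2$ is the part outside. Both parts are smooth, and their supports are at distance $\gtrsim\theta\rho$. For $U\in O(d+1)$ and $L\ge1$ a power of $2$, put
\begin{gather*}
 F(x,y)=\chi_1(x)\chi_1(y)K_b(x,y),\qquad F^U(x,y)=F(U^{-1}x,U^{-1}y),\\
 \zeta_L(x,y)=\zeta(|x-y|/L\ell).
\end{gather*}

\begin{lmm}\label{lem:shear}
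For fixed $L$ and $p$, uniformly in $U$,
\[
 \|Q[F^U]\|_p=o(n(\rho)),\qquad \|Q[(1-\zeta_L)F^U]\|_p\lesssim(L^{-1}+o(1))\,n(\rho).
\]
\end{lmm}
\begin{proof}
All our estimates are independent of the frame, so we take $U$ to be the identity. Write $n=n(\rho)$.

Suppose that $|\nabla_x^\alpha\nabla_y^{\alpha'}K|\lesssim|x-y|^{-\alpha-\alpha'}$ on $B(o,4\rho)^2$, and decompose $\chi_1(x)\chi_1(y)K$ dyadically in $|x-y|$. By Lemma~\ref{lem:piece} and \eqref{eq:e}, the piece at scale $s\lesssim\rho$ contributes at most
\[
 Cn(\ell/s)\max\{1,s/(\theta\rho)\}^{2m}
\]
in $L^p$. The scales $s\ge\theta\rho$ contribute $O(\theta^{-2m-1}n^{1-1/d})=o(n)$. Hence
\begin{equation}
\begin{split}
 &\|Q[\chi_1(x)\chi_1(y)K]\|_p\lesssim n,\\
 &\|Q[(1-\zeta_L)\chi_1(x)\chi_1(y)K]\|_p\lesssim(L^{-1}+o(1))n .
\end{split}
\label{eq:cut}
\end{equation}
Taking $K=K_b$ proves the second claim.

For small fixed $a\in\R$, define
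\[
 \kappa_a(x,\cdot)=\chi_1(x)\delta_{T_ax}+\chi_2(x)\delta_x+w(x)\mu_w .
\]
This kernel preserves $\mu$, because $T_a$ preserves $\chi_1\mu$. By Lemma~\ref{lem:resample} and Corollary~\ref{cor:moments}, the positive part of $Q[g^{\kappa_0}-g]$ has $L^p$ norm at most
\begin{equation}
 C\theta n\log n+C\theta^{-C}n^{1-1/d}=o(n).
\label{eq:layer}
\end{equation}

Let $\psi_a(x)=T_ax-x$, and let $P$ be as in the proof of Lemma~\ref{lem:resample}. Then
\begin{align*}
 (g^{\kappa_a}-g^{\kappa_0})(x,y)&=\chi_1(x)\chi_1(y)\widehat K_{\psi_a}(x,y)+\sum_{j=1}^2\big(S_j(x,y)+S_j(y,x)\big),\\
 S_1(x,y)&=\chi_1(x)\chi_2(y)\big(g(T_ax,y)-g(x,y)\big),\\
 S_2(x,y)&=\chi_1(x)w(y)\big(P(T_ax)-P(x)\big).
\end{align*}
The set $\supp\chi_1$ is invariant under $T_a$ and separated from $\supp\chi_2$. So the symmetrization of $S_1$ is of type $1$ at $(o,4\rho)$ with constant $C\theta^{-C}$. The kernel $S_2$ is covered by Lemma~\ref{lem:piece}(i), with the same constant. Its diagonal values are $O(\log n)$ and are supported in $\supp\vt$. Thus $Q[S_1]$ and $Q[S_2]$ also satisfy the bound \eqref{eq:layer}.

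Lemma~\ref{lem:gibbs}(ii) for $\kappa_a$ now shows that the negative part of $Q[\chi_1(x)\chi_1(y)\widehat K_{\psi_a}]$ is $o(n)$ in $L^p$.

Near $o$ we have $|\nabla^kb|\lesssim\rho^{1-k}$ and $|\nabla^k(\psi_a-ab)|\lesssim a^2\rho^{1-k}$. By the proof of Lemma~\ref{lem:comm}, $\widehat K_{\psi_a}=aK_b+a^2K$, where \eqref{eq:cut} applies to $K$ uniformly in $a$. Using both signs of $a$, we obtain
\[
 \limsup_{N\to\infty}\|Q[F]\|_p/n\le C|a| .
\]
Let $a\to0$.
\end{proof}

\begin{prp}\label{prp:stress}
Let $r_N$ be scales with $n(r_N)\to\infty$, and let $f$ be a bump at $(o_N,r_N)$, which may depend on $N$. Then, for every $p<\infty$,
\[
 \|Q[K_v]\|_p+\|\nu(\cP f)\|_p+\|\nu(v\cdot\nabla f)\|_p=o(N).
\]
\end{prp}
\begin{proof}
Write $r=r_N$, $n=n(r)$ and $\br x=r+|x-o_N|$. Decompose $\cP f$ and $v\cdot\nabla f$ with the cutoffs $\eta_R$ of Lemma~\ref{lem:type}. By \eqref{eq:field} and Proposition~\ref{prp:local}, the last two norms are $O(r^{-d}n^\gamma)=o(N)$.

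Choose $\rho$ with $n(\rho)\asymp n^{1/2}$, so that $\rho/r\to0$. Regard $\nabla v(x)$ and $B$ as matrices on $\R^{d+1}$ that vanish in the normal direction. Let $d_0=(d-1)(d+2)/2$, and define
\[
 \widetilde K=\frac{d_0}{|B|^2\mu(\chi_1^2)}\int_{O(d+1)}\br{\nabla v(Uo),UBU^{-1}}\,F^U\,dU .
\]
Here $dU$ is the Haar probability measure and the inner product is the Hilbert--Schmidt one. Since $\mu(\chi_1^2)\asymp\rho^d$ and $\int|\nabla v|\,d\mu\lesssim1$, Lemma~\ref{lem:shear} gives
\begin{equation}
 \|Q[\widetilde K]\|_p=o(N),\qquad \|Q[(1-\zeta_L)\widetilde K]\|_p\lesssim(L^{-1}+o(1))N .
\label{eq:s1}
\end{equation}
The kernel $(1-\zeta_L)K_v$ is of type $0$ with constant $Cr^{-d}$ once $L\ell\le r$. So Lemma~\ref{lem:type} and \eqref{eq:e} give
\begin{equation}
 \|Q[(1-\zeta_L)K_v]\|_p\lesssim(L^{-1}+n^{2\gamma-1})N .
\label{eq:s2}
\end{equation}

Next we compare $K_v$ with $\widetilde K$ for $|x-y|\le L\ell$, with $L$ fixed. All errors in this paragraph are $o(1)\,r^d\br x^{-2d}$, uniformly. Let $\omega\in T_x\SS^d$ be the unit vector pointing toward $y$, and let $A_0$ be the traceless symmetric part of $\nabla v(x)$ on $T_x\SS^d$. Taylor's formula gives
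\[
 K_v(x,y)\approx-\br{A_0\omega,\omega}-\cP f(x)/d .
\]
On the support of $F^U$ we have $|Uo-x|\lesssim\rho$. Also $L\ell/(\theta\rho)\to0$, and $\nabla b=\nabla b(o)+O(\rho)$ on $\supp\chi_1$. Therefore
\[
 \widetilde K(x,y)\approx\frac{-d_0}{|B|^2\mu(\chi_1^2)}\int\chi_1(U^{-1}x)^2\br{\nabla v(x),UBU^{-1}}\br{UBU^{-1}\omega,\omega}\,dU .
\]
Condition on $U^{-1}x$. Up to $O(\rho)$, the matrix $UBU^{-1}$ is then a uniformly rotated traceless symmetric matrix on $T_x\SS^d$ of norm $|B|$. Such matrices form an irreducible representation of $O(d)$ of dimension $d_0$. By Schur's lemma, $\widetilde K(x,y)\approx-\br{A_0\omega,\omega}$.

The function $r^d\br x^{-2d}$ has bounded integral, and local point counts have bounded moments by \eqref{eq:e}. It follows that
\begin{equation}
 \big\|Q\big[\zeta_L\big(K_v-\widetilde K+\cP f(x)/d\big)\big]\big\|_p=o(N).
\label{eq:s3}
\end{equation}
Finally,
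\[
 Q[\zeta_L\,\cP f(x)]=\iint\zeta_L(x,y)\,\cP f(x)\,d\nu\,d\nu-\nu(\cP f).
\]
Apply Lemma~\ref{lem:piece}(ii) to each piece $\eta_R\cP f$. By \eqref{eq:e}, the double integral is $O(N/L)$ in $L^p$. Together with \eqref{eq:s1}--\eqref{eq:s3}, this gives $\limsup\|Q[K_v]\|_p/N\le C/L$. Let $L\to\infty$.
\end{proof}

\begin{rem}
For the planar gas, the corresponding anisotropy term is shown to vanish in \cite{LS18} by comparing two expansions of the free energy. The idea that a medium which is free to slip cannot sustain shear is familiar from the variational theory of crystals \cite{F87}. The proof above uses neither mixing nor uniqueness of the Gibbs state, which is why it applies at every temperature.
\end{rem}

\section{Scaling limits of logarithmic gases on $\SS^d$}\label{sec:limits}

\subsection{Macroscopic and mesoscopic scales}

\begin{thm}\label{thm:clt}
Let $d\ge2$ and $0<\beta\le\infty$. Let $r_N\le2$ satisfy $Nr_N^d\to\infty$. Let $f_N$ be smooth real functions supported in balls of radius $r_N$, such that
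\[
 \sup_Nr_N^k\|\nabla^kf_N\|_\infty<\infty\quad\text{for each }k\ge0,\qquad \|f_N\|_*\to\sigma .
\]
Then $\nu(f_N)$ converges in law, and with all moments, to $\mathcal N(0,\sigma^2/\beta)$. The same holds along any subsequence of values of $N$. In particular, the theorem applies to every fixed $f\in C^\infty(\SS^d)$.
\end{thm}
\begin{proof}
After dividing by a constant, we may assume that $f=f_N$ is a bump at a scale comparable to $r_N$. Put $Y=\nu(f)$ and $\partial_v=\sum_iv(x_i)\cdot\nabla_i$. For $\beta<\infty$, the function $e^{-\beta H}$ belongs to $W^{1,1}$, and integration by parts gives
\[
 \E[Y^k\partial_vH]=\beta^{-1}\E\big[kY^{k-1}\partial_vY+Y^k\nu(\cP f)\big],\qquad k\ge0 .
\]
This also holds for $\beta=\infty$, because then $\partial_vH=0$. We have $\partial_vY=\nu(v\cdot\nabla f)-N\|f\|_*^2$. Substitute this and \eqref{eq:force}, and divide by $N$. By \eqref{eq:W} and Proposition~\ref{prp:stress},
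\[
 \E Y^{k+1}=k\beta^{-1}\|f\|_*^2\,\E Y^{k-1}+o(1).
\]
This is the recursion for the Gaussian moments.
\end{proof}

Let $\nu_k$ be the component of $\nu$ in the spherical harmonics of degree $k$.

\begin{lmm}\label{lem:spectrum}
For $0<\beta\le\infty$ and $K\ge1$,
\[
 \E\sum_{k\le K}\|\nu_k\|_{L^2(\mu)}^2\lesssim K^d\min\{K^d,N\}.
\]
\end{lmm}
\begin{proof}
Let $r=1/(4K)$ and $\varphi_x=\zeta(|x-\cdot|/r)$. By Bernstein's inequality, the zonal harmonic of degree $k\le K$ that equals $1$ at $x$ is at least $1/2$ on $B(x,r)$. The Funk--Hecke formula therefore bounds the sum by $Cr^{-2d}\int\nu(\varphi_x)^2\mu(dx)$.

If $r\ge\ell$, this integral has bounded mean by \eqref{eq:W}. If $r<\ell$, it is at most
\[
 Cr^d\,\#\{(i,j):|x_i-x_j|\le2\ell\}+CN^2r^{2d},
\]
whose mean is $O(Nr^d)$ by \eqref{eq:e}.
\end{proof}

The product $\prod_i|x-x_i|$ is the analogue of the modulus of the characteristic polynomial of CUE.

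\begin{cor}\label{cor:field}
Let $d\ge2$, $0<\beta<\infty$ and $\epsilon>0$. The centered field $\log\prod_i|x-x_i|$ converges in law in $H^{-\epsilon}(\SS^d)$ to the centered Gaussian field with covariance $g(x,y)/\beta$.
\end{cor}
\begin{proof}
The centered field is $-G\nu$. Its spherical harmonic coefficients converge jointly by Theorem~\ref{thm:clt}, since $\|Gf\|_*^2=\int f\,Gf\,d\mu$. By Lemma~\ref{lem:spectrum}, the degrees above $K$ contribute $O(K^{-2\epsilon})$ to $\E\|G\nu\|_{H^{-\epsilon}}^2$, uniformly in $N$.
\end{proof}

\subsection{The microscopic scale}

Let $\omega_d$ be the area of $\SS^d$ and $a_N=(N/\omega_d)^{1/d}$. We pull the points back to the tangent space at the north pole $o$ and rescale them:
\[
 \xi_N=\sum_i\delta_{a_N\Pi^{-1}(x_i)} .
\]
Convergence of point processes is in law for the vague topology. The exponential map used in \cite{KS20} gives the same limits as $\Pi$.

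\begin{thm}\label{thm:main}
Let $d\ge2$ and $0<\beta<\infty$. The sequence $(\xi_N)$ is tight, and every subsequential limit $\xi$ has the following properties.

{\rm(i)} It is a simple, motion invariant point process on $\R^d$ of intensity $1$.

{\rm(ii)} For real $\varphi\in C_c^\infty(\R^d)$, as $R\to\infty$,
\[
 \int\varphi(u/R)\,\xi(du)-R^d\int\varphi(u)\,du\ \inlawto\ \mathcal N\big(0,\|\varphi\|_*^2/\beta\big),
\]
and all moments converge.

{\rm(iii)} For every bounded Borel set $A$, the number $\xi(A)$ is almost surely a measurable function of $\xi|_{A^c}$.

{\rm(iv)} Let $A$ be an open ball centered at $0$, and put
\[
 V_R(u)=\int\log\frac{|y|}{|u-y|}\,\zeta(|y|/R)\,\big(\xi|_{A^c}(dy)-dy\big).
\]
As $R=2^j\to\infty$, $V_R$ converges almost surely, uniformly on $A$, to a function $V$. Given $\xi|_{A^c}$, the $k=\xi(A)$ points in $A$ have a density on $A^k$ proportional to
\begin{equation}
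 \prod_{i<j}|u_i-u_j|^\beta\prod_{i=1}^ke^{-\beta V(u_i)} .
\label{eq:dlr}
\end{equation}
In particular, their conditional law is equivalent to Lebesgue measure on $A^k$.
\end{thm}
\begin{proof}
(i) By \eqref{eq:e}, the counts of $\xi_N$ in bounded sets are bounded in every $L^p$. This gives tightness, and convergence of moments of linear statistics along the subsequence. The intensity of $\xi_N$ tends to $1$. In the rescaled chart, every Euclidean motion is a locally uniform limit of isometries of $\SS^d$, so $\xi$ is motion invariant. It is simple by \eqref{eq:pairs} and Fatou's lemma.

(ii) Let $R_j\to\infty$, and put $f_{N,j}=\varphi(a_N\Pi^{-1}(\cdot)/R_j)$. Choose increasing $N_j$ in the subsequence so that $R_j/a_{N_j}\to0$ and the first $j$ moments of $\nu(f_{N_j,j})$ are within $1/j$ of those of the variable in (ii) with $R=R_j$. By \eqref{eq:norm}, $\|f_{N_j,j}\|_*=\|\varphi\|_*$. Theorem~\ref{thm:clt} applies.

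(iii) We follow Ghosh and Peres \cite{GP17}. Let $\varphi_j=\zeta(|\cdot|/2^j)$. By \eqref{eq:norm}, the inner product of $\varphi_i$ and $\varphi_j$ for $\|\cdot\|_*$ is $O(2^{-d|i-j|})$. Hence $\varphi=k^{-1}\sum_{j=1}^k\varphi_j$ equals $1$ on the unit ball and satisfies $\|\varphi\|_*^2\lesssim1/k$. By (ii), for $R$ large enough,
\[
 \E\Big(\xi(A)-R^d\int\varphi\,du+\int_{A^c}\varphi(u/R)\,\xi(du)\Big)^2\lesssim\frac1k .
\]
Thus $\xi(A)$ is an $L^2$ limit of functions of $\xi|_{A^c}$.

(iv) We pass to the limit in the finite Gibbs property, as in \cite{DHLM21}. Let $A_N=\Pi(A/a_N)$. Given the points outside $A_N$, those inside form a logarithmic gas in the potential
\[
 V^N(x)=\int\big(g(x,y)-g(o,y)\big)\Big(\sum_{x_i\notin A_N}\delta_{x_i}-N\mu\Big)(dy).
\]
Let $V^N_R$ be the same integral with the cutoff $\zeta(a_N|\Pi^{-1}y|/R)$ inserted. For $R$ large in terms of $A$, a dyadic decomposition and Proposition~\ref{prp:local} give
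\begin{equation}
 \Big\|\sup_{A_N}|V^N-V^N_R|\Big\|_p\lesssim\sum_{s\gtrsim R\ell}\frac\ell s\,\|D(o,s)\|_p\lesssim R^{-3/4}.
\label{eq:tail}
\end{equation}
By Fatou's lemma, $\sup_A|V_{2R}-V_R|$ satisfies the same bound. This proves that $V$ exists.

The law of $\xi_N$ is invariant under resampling its points in $A$ from their conditional law. Replacing $V^N$ by $V^N_R$ changes the resampling kernel in total variation by at most $C\xi_N(A)\sup_{A_N}|V^N-V^N_R|$. By \eqref{eq:tail}, this has mean $O(R^{-3/4})$.

For fixed $R$, the truncated kernel depends only on the points in a bounded set. As $N\to\infty$ it converges to the kernel \eqref{eq:dlr} with $V_R$ in place of $V$, continuously at each configuration that has no point on $\partial A$. Test against bounded continuous local functions, and let first $N\to\infty$ and then $R\to\infty$. We find that $\xi$ is invariant under resampling by \eqref{eq:dlr}.

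That resampling preserves $\xi|_{A^c}$ and $\xi(A)$ and depends on nothing else. So \eqref{eq:dlr} is the conditional law given these two. By (iii), conditioning on $\xi(A)$ is redundant.
\end{proof}

\begin{rem}
For $d=\beta=2$, the variance in (ii) is $(4\pi)^{-1}\int|\nabla\varphi|^2$, in agreement with \cite{RV07} and with the Ginibre limit in \cite{KS20}. For $d\ge3$, no limit $\xi$ is determinantal with a Hermitian kernel, even when $\beta=2$. Indeed, for a stationary process with such a kernel $\mathcal K$, the variance of $\xi(\varphi(\cdot/R))$ is at least
\[
 \frac12\iint\big(\varphi(u/R)-\varphi(u'/R)\big)^2|\mathcal K(u,u')|^2\,du\,du' .
\]
For $\varphi\ne0$ this is $\gtrsim R^{d-2}$, which contradicts (ii). In particular, these limits fluctuate less than the Bessel kernel limit of the harmonic ensemble.
\end{rem}

\subsection{Minimal logarithmic energy}

\begin{thm}\label{thm:fekete}
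Let $d\ge2$ and $N\ge2$, and let $x_1,\dots,x_N$ maximize $\prod_{i<j}|x_i-x_j|$ on $\SS^d$. The following hold with constants $c,C>0$ that depend only on $d$.

{\rm(i)} We have $|x_i-x_j|\ge cN^{-1/d}$ for $i\ne j$, and every ball of radius $CN^{-1/d}$ contains one of the points.

{\rm(ii)} Every spherical cap $A$ satisfies $|N^{-1}\#\{i:x_i\in A\}-\mu(A)|\le CN^{-1/d}$.

{\rm(iii)} For $d/2<a<d$ and $f\in H^a(\SS^d)$,
\[
 \Big|\frac1N\sum_if(x_i)-\int f\,d\mu\Big|\le C_{a,d}\,N^{-a/d}\|f\|_{H^a}.
\]
For each fixed smooth $f$, the left-hand side is $o(1/N)$.
\end{thm}
\begin{proof}
Take $\beta=\infty$ and let $\P$ be the point mass at the configuration. All the $L^p$ bounds above become deterministic.

(i) Separation follows from \eqref{eq:pairs}. If $B(x,r)$ is empty for a scale $r$, then $n(r)\lesssim D(x,r)\lesssim n(r)^\gamma$, so $n(r)\lesssim1$.

(ii) Take a smooth Whitney partition of unity in the interior of $A$. It has $O(s^{1-d})$ members at scale $s\ge\ell$, and each contributes $O(n(s)^\gamma)$ to $\nu(A)$. The remaining members are supported within $O(\ell)$ of $\partial A$, and they contribute $O(\ell^{1-d})$ by \eqref{eq:e}. The total is $O(\ell^{1-d})$.

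(iii) Summing Lemma~\ref{lem:spectrum} over dyadic $K$ gives $\|\nu\|_{H^{-a}}^2\le C_{a,d}N^{2-2a/d}$. The last claim is Theorem~\ref{thm:clt} with $\beta=\infty$.
\end{proof}

\begin{rem}
Separation of order $N^{-1/d}$ is classical for $d=2$; see \cite{BHS19}. We know of no earlier proof for the logarithmic energy with $d\ge3$. Part (ii) improves the bound $O(N^{-2/(d(d+1))})$ of Marzo and Mas \cite{MM21}. In the terminology of \cite{BSSW14}, part (iii) says that the minimizers are QMC designs for $d/2<a<d$. The case $a=(d+1)/2$ shows that their $L^2$ cap discrepancy is $O(N^{-(d+1)/(2d)})$, which is the smallest order possible by Beck's lower bound \cite{Be84}.
\end{rem}

\end{document}
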